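# On the Chvátal rank of handle-type split cuts and other travelling salesman facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caprara and Letchford showed that every $\{0,\frac12\}$-cut for the *Symmetric Travelling Salesman Problem* can be derived from a *handle-type* disjunction. They asked whether these disjunctions yield any other facets.

We show that they do. For every sufficiently large $n$ we construct a facet of the $n$-city polytope which follows from a single disjunction with a two-vertex handle, but whose Chvátal rank with respect to the subtour elimination polytope is $\Omega(n^2)$. This order is best possible for handle-type facets.

The same method determines the Chvátal rank of the subtour elimination polytope itself up to logarithmic factors. We prove that it is $\Omega(n^3/\log^3 n)$, while a recent general bound gives $O(n^3\log n)$. The earlier lower bound, due to Chvátal, Cook and Hartmann, is linear in $n$. Both constructions use a bit string obtained by counting, and almost every string will do.

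**Key words.** cutting planes – split cuts – Chvátal rank – travelling salesman problem – facets

## 1. Introduction

Cutting plane algorithms for the *Symmetric Travelling Salesman Problem* (STSP) start from the subtour elimination polytope and strengthen it, preferably with facet-inducing inequalities. Two general ways of deriving such inequalities are *integer rounding* (Chvátal [4]) and *split disjunctions* (Cook, Kannan & Schrijver [7]). The number of rounds of integer rounding needed to obtain an inequality is its *Chvátal rank*.

Caprara & Letchford [3] found a link between the two methods. The $\{0,\frac12\}$-cuts for the STSP have rank at most one and include the comb inequalities. They proved that each of these cuts follows from a disjunction on the number of tour edges inside one vertex set, the *handle*. They also showed that all cuts with a given handle can be separated in polynomial time. They left open whether handle-type disjunctions give anything more, and in particular any further facets.

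A related and older question is how large the Chvátal rank of an STSP facet can be. Chvátal, Cook & Hartmann [5] proved a lower bound of $\lfloor n/8\rfloor$ for $n$ cities, and we know of no superlinear one. Cook & Dash [6] showed that $n+1$ rounds suffice when rounding is combined with the Lovász–Schrijver operator. For general polytopes in the $m$-dimensional unit cube the rank is $O(m^2\log m)$ (Eisenbrand & Schulz [9]), and Rothvoß & Sanità [13] built examples of rank $\Omega(m^2)$ from knapsack constraints with very large coefficients.

We answer the question of Caprara and Letchford in a strong form. For all large $n$, the disjunction on a single edge variable, which is a handle-type disjunction with a handle of size two, yields a facet of Chvátal rank $\Omega(n^2)$. Conversely, every handle-type facet has rank $O(n^2)$.

We then drop the restriction to handle-type cuts and obtain facets of rank $\Omega(n^3/\log^3 n)$. This exceeds the dimension of the polytope and nearly matches an upper bound of $O(n^3\log n)$. Both upper bounds rest on a lemma of Eisenbrand, Fiorini, Rohwedder & Wei [8].

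Our lower bounds follow the strategy of [13], which builds on [5]. A point is moved slowly towards a facet, and a Diophantine argument shows that one round of cuts cannot move it far. The new ingredient is a way to enforce the Diophantine condition by a binary recurrence whose equations are realised by exchanges between tours. We use a four-vertex version of the exclusive-or gadget of Garey, Johnson & Tarjan [11]. A similar gadget appears in the hardness proof for comb separation by Finet & Drouin-Touchette [10]. For earlier encodings of 0-1 polytopes as faces of travelling salesman polytopes, see Billera & Sarangarajan [2].

Section 2 gives the upper bounds, and Section 3 a criterion for large rank. The handle-type facets are constructed in Section 4 and the nearly cubic bound is proved in Section 5. Section 6 concludes.

We work with the complete graph $(V,E)$ on $n$ vertices, with $n$ sufficiently large. As usual, $E(S)$ is the set of edges inside $S$, $\delta(S)$ is the set of edges leaving $S$, and $x(F):=\sum_{e\in F}x_e$. The *subtour elimination polytope* is

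$$P:=\{x\in\mathbb R^E_+ :\ x(\delta(\{v\}))=2\ \ (v\in V),\quad x(E(S))\le |S|-1\ \ (2\le|S|\le n-2)\}.$$

We identify tours with their incidence vectors and write $P_I$ for their convex hull. The affine hull of $P_I$ is given by the degree equations [12]. A vector $w$ has *zero degrees* if $w(\delta(\{v\}))=0$ for all $v$. It is *parallel* to a face if it is a linear combination of differences of points of that face.

## 2. Handle-type cuts and Chvátal rank

### 2.1. Definitions and known results

The *Chvátal closure* of a polytope $Q$ is obtained by adding $ax\ge\lceil\beta\rceil$ whenever $a$ is integral and $ax\ge\beta$ is valid for $Q$. We write $Q^{(t)}$ for the $t$-th iterate. The *rank* of a facet of $P_I$ is the least $t$ such that an inequality inducing it is valid for $P^{(t)}$. This does not depend on the inequality chosen. The rank of $P$ is the least $t$ with $P^{(t)}=P_I$, which is the largest rank of a facet.

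**Definition 1.** *A* handle-type cut *is an inequality valid for both*

$$\{x\in P: x(E(H))\le r\}\quad\text{and}\quad\{x\in P: x(E(H))\ge r+1\},$$

*for some $H\subset V$ and some integer $r$. A* handle-type facet *is a facet of $P_I$ induced by such a cut.*

The case $|H|=2$, $r=0$ gives the *lift-and-project* cuts of Balas, Ceria & Cornuéjols [1]. Following [3], a cut is *balanced* if the two terms of the disjunction receive equal multipliers in its derivation.

We use the following refinement of a result in [9].

**Lemma 1** ([8], Lemma 9). *Let $Q\subseteq[0,1]^m$ be a polytope containing an integer point, and suppose that $\sum_j x_j\le k$ on $Q$, with $k$ an integer. Let $c$ be a non-zero, non-negative integer vector. If $cx\le\beta$ is valid for the integer hull of $Q$, then it is valid for $Q^{(t)}$ with $t=k(k+1)+2k\lceil\log_2\|c\|_\infty\rceil$.*

The equation $x(E)=n$ holds on $P$, and adding a multiple of it makes all coefficients of an inequality positive. Hence a facet induced by an inequality with integer coefficients of absolute value at most $2^s$ has rank $O(n^2+ns)$.

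### 2.2. Upper bounds

**Proposition 1.** *Every facet of $P_I$ has rank $O(n^3\log n)$. Every handle-type facet is induced by an inequality with integer coefficients of absolute value $2^{O(n)}$, and therefore has rank $O(n^2)$.*

*Proof.* By Cramer's rule, the facets of a 0-1 polytope in $\mathbb R^m$ can be written with integer coefficients of absolute value $2^{O(m\log m)}$. This gives the first statement.

Now let $cx\le\beta$ be a facet-inducing handle-type cut. We may assume $-1\le r\le n$. By LP duality, for each side $\sigma\in\{L,R\}$ there is a combination $c^\sigma x\le\beta^\sigma$ of degree equations, subtour constraints and the corresponding term of the disjunction, with $c^\sigma\ge c$ and $\beta^\sigma\le\beta$. This also holds for an empty side, because the dual is feasible.

Using the degree equations, we may assume that all sets $S$ in these combinations avoid a fixed vertex. Standard uncrossing then makes the sets on each side a laminar family, if sizes $1$ and $n-1$ are allowed.

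Fix the two families. Describe each combination by the following parameters: the vertex multipliers, the multiplier of the term, and, for each member $S$, the total multiplier of all members containing $S$. There are $O(n)$ parameters. Each coefficient $c^\sigma_{uv}$ is a signed sum of at most four of them, and the multiplier of each set is a signed sum of at most two.

Consider the cone of parameter vectors for which the multipliers of inequalities are non-negative, and for which $\beta^L-\beta^R$ and every $c^L_{uv}-c^R_{uv}$ weakly keep their present signs. On this cone the inequality

$$\sum_{uv\in E}\min(c^L_{uv},c^R_{uv})\,x_{uv}\le\max(\beta^L,\beta^R)$$

is valid for $P_I$ and depends linearly on the parameters. The cone is generated by integer vectors whose entries are bounded by the subdeterminants of its constraint matrix [14]. One row of this matrix has entries $O(n)$. Every other row has at most eight non-zero entries, all $\pm1$. By Hadamard's inequality the subdeterminants are $2^{O(n)}$.

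Thus $cx\le\beta$ is a non-negative combination of valid inequalities with integer coefficients $2^{O(n)}$, including the non-negativity constraints and $0\le1$. One of these must induce the same facet. □

## 3. A criterion for large rank

In this section indices are taken modulo $M$. For $b\in\{0,1\}^M$ and integer vectors $\lambda,\mu$ of length $M$, define the *error*

$$\eta(\lambda,\mu):=\sum_{i=1}^M|2\lambda_i-\lambda_{i-1}-b_i\mu_i|+\sum_{i=1}^M|\mu_i-\mu_{i-1}|.$$

**Definition 2.** *The string $b$ is* generic *if its $M$ cyclic shifts are distinct and the following hold for all integer vectors $\lambda,\mu$ with $|\mu_0|<2^{M/10}$:*

*(a) if $\eta(\lambda,\mu)\le M/100$, then $|\mu_0|\le M$;*

*(b) if $\eta(\lambda,\mu)=0$, then $\mu_0=0$.*

**Lemma 2.** *All but $O(2^{0.81M})$ strings in $\{0,1\}^M$ are generic.*

*Proof.* Put $r_i:=2\lambda_i-\lambda_{i-1}-b_i\mu_i$. Multiplying by $2^{i-1}$ and summing gives

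$$(2^M-1)\lambda_0=\sum_{i=1}^M2^{i-1}(b_i\mu_i+r_i).\tag{1}$$

In particular, $|\lambda_0|\le|\mu_0|+\eta$.

Suppose that (a) fails, without loss of generality with $\mu_0>M$. There are $O(2^{M/5})$ possibilities for $(\lambda_0,\mu_0)$. With $q:=\lfloor M/100\rfloor$, the number of possibilities for the $2M$ integers $r_i$ and $\mu_i-\mu_{i-1}$ is at most

$$2^q\binom{2M+q}{q}\le(402\,\mathrm e)^{M/100}<2^{0.11M}.$$

Fix all these data. Every $\mu_i$ lies between $0.99\mu_0$ and $1.01\mu_0$. So each of the numbers $2^{i-1}\mu_i$ with $i$ even is more than twice the previous one, and their subset sums are distinct. By (1), the odd-indexed bits of $b$ determine the even-indexed bits. Hence (a) fails for $O(2^{0.81M})$ strings.

If (a) holds and (b) fails, then $\mu$ is constant, $0<|\mu_0|\le M$ and $|\lambda_0|\le M$. By (1), the pair $(\lambda_0,\mu_0)$ determines $b$, so there are $O(M^2)$ such strings. Finally, only $O(2^{M/2})$ strings have two equal cyclic shifts. □

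For a generic $b$, let $c_i:=\sum_{j\ge0}b_{i-j}2^{-j-1}$. These $M$ numbers are distinct, lie in $(0,1)$, and form the unique solution of

$$2c_i=c_{i-1}+b_i\qquad(i=1,\dots,M).\tag{2}$$

For $\bar x\in P_I$ and $a\in\mathbb R^E$, write $\operatorname{gap}(a,\bar x):=a\bar x-\min_{x\in P_I}ax$.

**Proposition 2.** *Let $\sqrt n\le M\le n^2$ and $1\le\Lambda\le n$, and let $b\in\{0,1\}^M$ be generic. Let $F$ be a facet of $P_I$, and let $\bar x$ be the average of at most $n^2$ tours in $F$, repetitions allowed. Suppose that integer vectors $w_i,w_i'$ satisfy the following conditions:*

*(i) $w_0'$ has zero degrees, is not parallel to $F$, and $\|w'_0\|_1\le n^2$;*

*(ii) for every $a\in\mathbb R^E$,*

$$\sum_{i=1}^M|a(2w_i-w_{i-1}-b_iw_i')|+\sum_{i=1}^M|a(w_i'-w_{i-1}')|\le\frac M\Lambda\operatorname{gap}(a,\bar x).\tag{3}$$

*Then $F$ has rank at least $\Lambda M/4000$.*

*Proof.* Let $\hat x$ be the average of at most $n^2$ tours which affinely span $F$. Put

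$$x^0:=\tfrac12(\bar x+\hat x),\qquad g(a):=\operatorname{gap}(a,x^0),\qquad\theta:=200/\Lambda.$$

Then $g(a)\ge\frac12\operatorname{gap}(a,\bar x)$. If $a$ is integral, then $g(a)$ is either zero or at least $1/(2n^2)$.

*Claim 1.* Every integral $a$ satisfies $g(a)>1/\theta$, or $|aw_0'|\ge2^{M/10}$, or $|aw_0'|\le2n^4g(a)$.

Suppose that the first two alternatives fail, and set $\lambda_i:=aw_i$ and $\mu_i:=aw_i'$. By (3), $\eta\le 2Mg(a)/\Lambda\le M/100$. If $g(a)=0$, then $\mu_0=0$ by genericity. Otherwise $|\mu_0|\le M\le2n^4g(a)$.

Choose $d=\pm w_0'$ so that $x(\varepsilon):=x^0+\varepsilon d$ violates the inequality of $F$ for all $\varepsilon>0$. Put $\varepsilon_t:=(1+\theta)^{-t}/(2n^4)$.

*Claim 2.* $x(\varepsilon_0)\in P$.

Let $ax\ge\beta$ be a subtour or non-negativity constraint. If $g(a)=0$, then $a$ is minimised on the whole of $F$, so this constraint induces $F$. Then $0<|aw_0'|\le n^2$, contrary to Claim 1. Hence the constraint has slack at least $1/(2n^2)$ at $x^0$, which is at least $\varepsilon_0|ad|$. The degree equations hold because $d$ has zero degrees.

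*Claim 3.* If $x(\varepsilon_t)\in P^{(t)}$ and $\theta\varepsilon_{t+1}2^{M/10}\ge1$, then $x(\varepsilon_{t+1})\in P^{(t+1)}$.

By convexity, $x(\varepsilon_{t+1})\in P^{(t)}$. Let $ax\ge\beta$ be obtained from $P^{(t)}$ by rounding, and put $m:=-ad$. Then

$$\beta\le ax^0-g(a)\qquad\text{and}\qquad\beta<ax(\varepsilon_t)+1.$$

If $\varepsilon_{t+1}m\le g(a)$, the first inequality shows that $x(\varepsilon_{t+1})$ satisfies the cut. Otherwise $m>g(a)/\varepsilon_{t+1}\ge2n^4g(a)$. One of the first two alternatives of Claim 1 then holds, and either gives $\theta\varepsilon_{t+1}m\ge1$. Therefore

$$ax(\varepsilon_{t+1})=ax(\varepsilon_t)+\theta\varepsilon_{t+1}m>\beta.$$

By induction, $x(\varepsilon_t)\in P^{(t)}$ for every integer $t\le\theta^{-1}\ln(\theta\varepsilon_02^{M/10})$. For large $n$ the logarithm is at least $M/20$, and the result follows. □

We verify (3) by exhibiting many independent exchanges. A *cube* is a family of tours of the form

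$$\Big\{X+\sum_{j\in J}d_j:\ J\subseteq\{1,\dots,r\}\Big\}.$$

The vectors $d_j$ are its *steps*. Its centre $z$ is the average of two of its tours, and minimising $a$ over the cube gives

$$\operatorname{gap}(a,z)\ge\tfrac12\sum_j|ad_j|.\tag{4}$$

## 4. Facets from a single handle

### 4.1. The inequality

A *square* is a set $L$ of four vertices $p_1,p_2,q_1,q_2$. We use seven ways of covering it by paths, called *states*. The ends of the paths are said to be *exposed*. The first two states are *basic*. Each of the others has an associated *slack*, which is non-negative on $P$.

| State | Exposed vertices | Slack |
|---|---|---|
| $p_1q_1q_2p_2$ (the $p$-state) | $p_1,p_2$ | |
| $q_1p_1p_2q_2$ (the $q$-state) | $q_1,q_2$ | |
| $p_1p_2q_2q_1$ | $p_1,q_1$ | $1-x_{p_1q_1}$ |
| $p_2p_1q_1q_2$ | $p_2,q_2$ | $1-x_{p_2q_2}$ |
| $q_1p_1q_2p_2$ | $q_1,p_2$ | $x_{p_1q_2}$ |
| $p_1q_1p_2q_2$ | $p_1,q_2$ | $x_{q_1p_2}$ |
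| $p_1q_1$ and $p_2q_2$ | all four | $3-x(E(L))$ |

Each slack equals one in its own state and zero in the other six. Hence the seven states are affinely independent in $\mathbb R^{E(L)}=\mathbb R^6$.

Every vertex $v$ will receive a real *label* $t_v$. A square has *type* $(t_{p_1},t_{p_2}\mid t_{q_1},t_{q_2})$.

Fix a generic $b\in\{0,1\}^N$, with $c_i$ as in (2), and let $T=2^k$ satisfy $40N\le T<80N$. We take the following squares:

- one *special* square, of type $(-T,-T\mid T,T)$;
- for $j=1,\dots,k$, $50\cdot2^{k-j}$ *doubling* squares of type $(2^j,0\mid2^{j-1},2^{j-1})$;
- for $i=1,\dots,N$, fifty *recurrence* squares of type $(c_i,c_i\mid c_{i-1},b_i)$;
- for each positive label $\ell$ above, *sockets* of types $(\ell,0\mid\ell,0)$ and $(-\ell,0\mid-\ell,0)$, in numbers given next.

Give half of the doubling and recurrence squares of each type the $p$-state as their *reference state*, and the other half the $q$-state. Let $\rho(\ell)$ be the number of vertices with label $\ell$ which they then expose. Let $\nu(\ell)$ be the number of vertices outside sockets with label $\pm\ell$, increased by $5N$ if $\ell=1$ and by $5$ otherwise. We take $\nu(\ell)$ sockets with label $\ell$ and $\nu(\ell)+\rho(\ell)$ sockets with label $-\ell$. Their reference state is the $p$-state.

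The squares are disjoint, and their union $W$ has $O(N)$ vertices. Given a large $n$, we can choose $N=\Theta(n)$ so that $O:=V\setminus W$ has at least $|W|+10N$ vertices. The vertices of $O$ have label zero.

All squares except the special one are called *ordinary*. In an ordinary square $L$, the two basic states expose the same label sum $\tau_L$, and $|\tau_L|\le T$. The numbers of sockets ensure that $\sum_L\tau_L=0$.

An edge is *external* if it does not lie inside a square. Let $Y$ be the collection of all external edge variables and all slacks. Each $y\in Y$ receives a *weight* $f_y$:

- an external edge $uv$ has weight $t_u+t_v$;
- a slack of an ordinary square $L$ has weight $\tau_L$ minus the label sum exposed by its state;
- a slack of the special square has weight $2T$ if its state uses the edge $e:=p_1p_2$ of that square, and $-2T$ otherwise.

Our inequality is

$$\sum_{y\in Y}|f_y|\,y\ \ge\ 2T.\tag{5}$$

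**Proposition 3.** *Inequality (5) is a balanced handle-type cut whose handle consists of the two ends of $e$.*

*Proof.* Assume the degree equations. For each square $L$,

$$\sum_{v\in L}t_v\,x(\delta(\{v\})\setminus E(L))+\sum_{y\text{ slack of }L}f_y\,y=\begin{cases}\tau_L&\text{if $L$ is ordinary,}\\ 2T(2x_e-1)&\text{if $L$ is special.}\end{cases}\tag{6}$$

Indeed, both sides are affine functions of the six variables inside $L$, and they agree in the seven states. Summing over all squares gives

$$\sum_{y\in Y}f_y\,y=2T(2x_e-1).\tag{7}$$

Every $y$ is non-negative on $P$. So the left hand side of (5) is at least $2T-4Tx_e$, and also at least $2T+4T(x_e-1)$. Thus (5) follows from $x_e\le0$ and from $x_e\ge1$, with multiplier $4T$ in each case. □

### 4.2. Tight tours

A *pattern* on a set $\mathcal K$ of squares consists of a state for each square and a matching of external edges between exposed vertices, creating no cycle. Exposed vertices which remain unmatched are *loose*.

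The *weights* of a pattern are the weights of its external edges, the weights of the slacks of its non-basic states, and the labels of its loose vertices. Their sum $\varphi$ is its *load*. By (6), the load is the sum of $\tau_L$ over the ordinary squares in $\mathcal K$, plus $2T(2x_e-1)$ if the special square is in $\mathcal K$.

**Definition 3.** *A pattern is* right *if it has no negative weight and, when it includes the special square, uses $e$. It is* left *if it has no positive weight and does not use $e$.*

A pattern on all the squares extends to a tour by linking its paths through $O$. By (7), if the pattern is right or left, this tour is *tight*, that is, it satisfies (5) at equality.

Call an edge *free* if it joins a vertex with non-zero label to a socket vertex with the opposite label. A pattern is *plain* if it has only basic states and free edges.

**Lemma 3.** *Let $\mathcal K$ be a set of at most $5N$ squares such that, for every label $\ell\notin\{0,\pm1\}$, at most five of them contain a vertex labelled $\pm\ell$. Suppose that $\mathcal K$ carries a right (left) pattern of load $\varphi$, and that*

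*(i) $|\varphi|\le3T/2$, or*

*(ii) $|\varphi|\le2T$ and all labels in $\mathcal K$ are integers.*

*Then the remaining squares carry a plain right (left) pattern.*

*Proof.* We treat the right case. Put the remaining ordinary squares in their reference states. If the special square remains, put it in the $q$-state.

For $\ell>0$, let the *surplus* at $\ell$ be the number of exposed vertices labelled $\ell$ minus the number labelled $-\ell$, counted over the remaining squares. The sum of the surpluses, each multiplied by its label, is $2T-\varphi$. Switching an ordinary square between its basic states does not change this sum. Initially the surplus has absolute value at most $10$ at each $c_i$, and at most $12$ at each $2^j$ with $j\ge1$.

In case (i), switch ten recurrence squares of each index from the $q$-state to the $p$-state. This raises the surplus at every $c_i$ by ten, so these surpluses now lie in $[0,20]$. They contribute at most $20N\le T/2\le2T-\varphi$ to the weighted sum. In case (ii) they are already zero, and we switch nothing. In both cases the integer labels contribute a non-negative amount.

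Next, for $j=k,\dots,1$, switch doubling squares of index $j$ until the surplus at $2^j$ is zero. Each switch changes the surplus at $2^{j-1}$ by two. So at most $12(2^{k-j+1}-1)$ switches are needed at index $j$, while at least $25\cdot2^{k-j}-5$ squares are available in each state. The surplus at $1$ now equals the contribution of the integer labels. Hence all surpluses are non-negative.

Match every exposed non-socket vertex of non-zero label to a socket vertex of the opposite label. There are enough sockets by the choice of $\nu$. Then match the remaining exposed socket vertices of opposite non-zero labels, as far as possible. No loose vertex has a negative label. There is no cycle, since every external edge meets a socket whose other exposed vertex is loose.

In the left case, put the special square in the $p$-state, reverse the switches of the recurrence squares, and reverse all signs. □

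We now describe exchanges between tight tours. A *piece* is a path with both ends in $O$, whose vertex set consists of at most five ordinary squares and at most ten vertices of $O$. We require its edges inside $W$ to form a pattern with $|\varphi|\le T$.

A *move* is the difference of the incidence vectors of two pieces with the same vertices and the same ends, whose patterns are both right or both left. Moves have zero degrees. By Lemma 3, every move is a difference of two tight tours.

For a vector $h$ indexed by edges, the *$h$-value* of a state or pattern is the sum of $h$ over its edges. To *normalise* $h$ is to subtract a vector of the form $(\pi_u+\pi_v)_{uv}$.

**Lemma 4.** *Let $O'\subseteq O$ have at least ten vertices. Let $\mathcal W$ be a set of ordinary squares which, for each non-zero label $\ell$ occurring in it, contains at least three sockets with label $\ell$ and three with label $-\ell$. Suppose that $h$ is orthogonal to all moves within $\mathcal W$ and $O'$. Then $h$ can be normalised so that, on these vertices:*

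*(a) $h$ vanishes on all edges meeting $O'$;*

*(b) $h$ has a common value $\lambda(\ell)$ on all free edges with labels $\pm\ell$, for each $\ell>0$;*

*(c) the two basic states of each square have the same $h$-value;*

*(d) $\lambda(\alpha)+\lambda(\beta)=\lambda(\gamma)+\lambda(\delta)$ for each doubling or recurrence square of type $(\alpha,\beta\mid\gamma,\delta)$, where $\lambda(0):=0$.*

*Proof.* (a) Choose distinct $o_0,o_1,o_2\in O'$. Normalise $h$ to vanish on $o_1o_2$ and on all edges at $o_0$.

Take distinct vertices $v,o,o'$ other than $o_0$, with $o,o'\in O'$. There is a piece ending with $v,o,o_0,o'$. If $v$ lies in a square, use that square alone, in the basic state exposing $v$. This pattern is right or left, because an ordinary square has no labels of opposite signs.

Interchanging $o$ and $o_0$ is a move, so $h_{ov}=h_{oo'}$. Thus $h_{ov}$ does not depend on $v\ne o_0$. For $o=o_1$ its value is zero. For any other $o$, take $v=o_1$.

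By (a), two right patterns in basic states on the same set of at most five squares, with $|\varphi|\le T$, have equal $h$-values. The same holds for two left patterns.

(b) Let $t_u=\ell=-t_v$, so that $v$ lies in a socket. Let $u'$ have label $\ell$ and lie in a socket not containing $u$. On these three squares, the patterns with the single edge $uv$ and with the single edge $u'v$ are both right. Hence $h_{uv}=h_{u'v}$.

Similarly, if $v'$ has label $-\ell$ and lies in another socket, two left patterns give $h_{u'v}=h_{u'v'}$. Since there are three sockets of each sign, these equations link all free edges with labels $\pm\ell$.

(c) Compare the two patterns consisting of the square alone.

(d) Give each vertex of the square with non-zero label its own socket of the opposite label. In each basic state, match the exposed vertices to their sockets. Both patterns are left, with load $-\tau_L$. Compare them using (b) and (c). □

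### 4.3. Dimension and rank

**Theorem 1.** *Inequality (5) induces a facet of $P_I$.*

*Proof.* A tour in which no external edge joins two squares has both positive and negative weights, so it is not tight. The face is therefore proper.

Let $h$ be constant on the tight tours. Apply Lemma 4 with $O'=O$ and all ordinary squares. The interchange used in part (a) also applies at the vertices of the special square. Indeed, that square alone is a right pattern in the $q$-state and a left pattern in the $p$-state, and Lemma 3(ii) completes either one. So $h$ vanishes on all edges meeting $O$.

By part (d) and the uniqueness in (2), $\lambda(\ell)=\ell\lambda(1)$ for all $\ell$. We show that $\lambda(1)=0$ implies $h=0$. It will follow that, modulo the degree equations, the vectors $h$ form a space of dimension at most one, which proves the theorem.

So let $\lambda(1)=0$. For an ordinary square $L$, let $h_L$ be the common value of its basic states. The two completed patterns just mentioned use only free edges between ordinary squares. They show that the basic states of the special square also have a common value $h_L$, and that every tight tour has value $\sum_Lh_L$.

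We treat the remaining edges and states in three steps. In each step we give a pattern and complete it by Lemma 3. The resulting tight tour contains just one edge or state whose value is not yet known.

*Step 1: free edges at the special square.* Such an edge joins a $q$-vertex or a $p$-vertex to a socket. Take these two squares in basic states exposing its ends, together with the edge. This is a right pattern of load $T$ or a left pattern of load $-T$. Hence $h$ vanishes on all free edges.

*Step 2: other edges $uv$ between squares.* Take the two squares in basic states exposing $u$ and $v$, and add $uv$. Match their other exposed vertices of non-zero label to new sockets by free edges. The only weight which can be non-zero is $t_u+t_v$.

This weight is non-negative if an end is a $q$-vertex of the special square, and non-positive if an end is one of its $p$-vertices. So the pattern is right or left. If $|t_u+t_v|>3T/2$, then $t_u=t_v=\pm T$ and all labels in the pattern are integers. Thus Lemma 3 applies, and $h_{uv}=0$.

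*Step 3: non-basic states.* Take such a state of a square $L$, and match its exposed vertices of non-zero label to new sockets by free edges. The only weight which can be non-zero is that of the slack. For an ordinary square it has absolute value at most $T$. For the special square it is $2T$ if $e$ is used and $-2T$ if not. Again Lemma 3 applies, so the state has value $h_L$.

The seven states of each square are affinely independent and have equal values. Hence $h$ also vanishes inside the squares. □

**Theorem 2.** *The facet induced by (5) has rank $\Omega(n^2)$. Consequently, the largest rank of a handle-type facet is $\Theta(n^2)$, and this order is attained by a balanced cut with a handle of size two.*

*Proof.* Choose disjoint groups $Z_1,\dots,Z_N$. The group $Z_i$ consists of one recurrence square $L_i$ of index $i$, three sockets for each of the four labels $\pm c_i$ and $\pm1$, and ten vertices of $O$.

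In $Z_i$ pick socket vertices $u,v$ labelled $c_i,-c_i$, and distinct $o,o'\in O$. Let $w_i$ have entries $1$ on $uv$ and $oo'$, entries $-1$ on $uo$ and $vo'$, and zeros elsewhere. Define $w_i'$ in the same way with the labels $1,-1$.

These vectors have zero degrees. Adding $w'_0$ changes the left hand side of (5) by $-2$, so condition (i) of Proposition 2 holds.

Let $\mathcal M_i$ be the set of moves which use only $L_i$ and the sockets and $O$-vertices of $Z_{i-1}\cup Z_i$. Its size is bounded by an absolute constant. If $h$ is orthogonal to $\mathcal M_i$, then Lemma 4 gives

$$hw_i=\lambda(c_i),\quad hw_{i-1}=\lambda(c_{i-1}),\quad hw_i'=hw_{i-1}'=\lambda(1),\quad2\lambda(c_i)=\lambda(c_{i-1})+b_i\lambda(1).$$

Hence $2w_i-w_{i-1}-b_iw_i'$ and $w_i'-w_{i-1}'$ are linear combinations of moves in $\mathcal M_i$. All these vectors have bounded integer entries on a bounded set of edges. By Cramer's rule, the coefficients can be bounded by an absolute constant. So the left hand side of (3) is

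$$O\Big(\sum_i\sum_{d\in\mathcal M_i}|ad|\Big).\tag{8}$$

Partition the pairs $(i,d)$ with $d\in\mathcal M_i$ into a bounded number of batches. Do this so that the moves of a batch are all right or all left, and no two of them have equal or cyclically consecutive indices.

The moves of a batch are then vertex-disjoint. Their squares satisfy the hypotheses of Lemma 3, with $|\varphi|\le10N\le 3T/2$. Complete the remaining squares by that lemma, and link all paths and pieces through the unused vertices of $O$. Each piece can be replaced by its partner independently of the others. So the moves of the batch are the steps of a cube of tight tours.

Let $\bar x$ be the average of the centres of these cubes. By (4), the quantity (8) is $O(\operatorname{gap}(a,\bar x))$. Thus (3) holds with $M=N$ and $\Lambda=\Omega(N)$, and Proposition 2 gives rank $\Omega(N^2)$. The upper bound is Proposition 1. □

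In particular, for large $n$ these facets are not implied by the $\{0,\frac12\}$-cuts, or even by $o(n^2)$ rounds of arbitrary Chvátal–Gomory cuts. Yet they belong to a class which can be separated in polynomial time [1, 3], because there are only $O(n^2)$ handles of size two.

## 5. The rank of the subtour elimination polytope

In Section 4 each term of the recurrence needed its own vertices, which limited $M$ to $O(n)$. We now store the terms on the edges of dense bipartite graphs, which allows $M$ to be almost $n^2$.

### 5.1. Encoding equations and matchings

Let $\Sigma$ be a system of equations in 0-1 variables $z$, each requiring a sum of *literals* ($z_j$ or $1-z_j$) to equal one. Its *size* is the total number of occurrences of literals. An equation $u=v_1+\dots+v_r$ can be written in this form. So can an inequality $u\ge v_1+\dots+v_r$, after adding a slack variable.

We include in $\Sigma$ the *home equation* $z_j+(1-z_j)=1$ of each variable, and assume that each variable also occurs elsewhere.

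A *layer* has rows $p$ and columns $k$, with associated variables $R_p$ and $C_k$ of $\Sigma$. It also has a set of pairs $(p,k)$, called its *cells*. We introduce a variable $y_{pk}$ for each cell, and the equations

$$\sum_ky_{pk}=R_p\quad\text{for all }p,\qquad\sum_py_{pk}=C_k\quad\text{for all }k.\tag{9}$$

**Lemma 5.** *Suppose that $n$ is at least a suitable constant times the size of $\Sigma$ plus the total number of rows and columns. Then one can associate two edges with each cell, and find a face $\Phi$ of $P_I$, with the following properties.*

*(a) Every tour in $\Phi$ determines a solution $z$ of $\Sigma$, each $z_j$ being the value of a fixed edge variable. In each layer, the tour uses $2R_p$ edges of cells in row $p$ and $2C_k$ edges of cells in column $k$.*

*(b) There is an affine map $\Psi(z,y)$ with integer coefficients which gives both edges of each cell the value $y_{pk}$. It sends real solutions of $\Sigma$ and (9) to solutions of the degree equations. It sends each 0-1 solution $(z,y)$ to a tour in $\Phi$ that determines $z$.*

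*Proof.* Create a *station*, consisting of an entrance vertex and an exit vertex, for each equation, row and column. Arrange the stations in a ring, joining each exit to the next entrance. Subdivide one ring edge to use up any spare vertices.

The station of an equation has one *route* for each of its literals. The station of row $p$ has a single route, for the literal $1-R_p$. That of column $k$ has a single route, for $C_k$.

For every route outside the home equations, create a square. Assign its pair $p_1,p_2$ to that route. Assign its pair $q_1,q_2$ to the route of the complementary literal in the home equation.

Each route links its pairs in series. One edge joins the entrance to the first vertex of the first pair, another joins the second vertex of that pair to the first vertex of the next, and so on to the exit. A route with no pairs is a single edge.

Finally, give each column a *hub* vertex, joined to the entrance and exit of its station. The two edges of cell $(p,k)$ join the hub of column $k$ to the entrance and exit of row $p$.

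Let $\Phi$ be the face on which the ring edges equal one, the five slacks of every square vanish, and all unlisted edges outside squares vanish. In a tour of $\Phi$ every square is in a basic state. So the two vertices of a pair are both exposed or both unexposed, and each route is used entirely or not at all. Of the two routes through a square, exactly one is used.

Read $z_j$ from the first edge of its route in its home equation. A route is then used exactly when its literal is true. The degree equations at the entrances, exits and hubs give (a).

For (b), give each route edge the value of its literal. Inside a square, take the affine combination of the basic states whose coefficients are the literals of its two routes. Give each cell edge the value $y_{pk}$, each edge between a hub and its own station the value $1-C_k$, and each ring edge the value one.

All degrees equal two whenever $\Sigma$ and (9) hold. A 0-1 solution gives a walk round the ring which crosses each station by a route or a hub, and visits every vertex exactly once. □

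### 5.2. The construction

Let $M:=N(N+1)$, fix a generic $b\in\{0,1\}^M$, and let $c_i$ be as in (2). For an index $i$ modulo $M$, put

$$p(i):=i\bmod N,\qquad s(i):=1+(i\bmod(N+1)).$$

The pair $(p(i),s(i))$ determines $i$.

Every layer has rows and columns $0,\dots,3N+1$. We call $(p(i),p(i)+s(i))$ *cell $i$*. Every layer also has the *null cells* $(p,p)$ for $0\le p<N$. Each cell will have a *value*, which is zero for null cells.

There are five main layers $A,A',A'',U,U'$, each containing cell $i$ for all $i$. Cell $i$ has value $c_i$ in the first three and value $1$ in the last two. Writing $X_i$ for the value of cell $i$ in layer $X$, we have six *rules*:

$$\begin{aligned}&1.\ \ A_i=A_i'&&2.\ \ A_i=A_i''\\&3.\ \ U_i=U_i'&&4.\ \ U_i=U_{i-1}'\\&5.\ \ A_i+A_i'=A_{i-1}''\ \ \text{if }b_i=0\qquad&&6.\ \ A_i+A_i'=A_{i-1}''+U_i\ \ \text{if }b_i=1.\end{aligned}$$

Each rule also has a *guard layer*, which contains cell $i$ exactly when the rule applies to $i$. The value of that cell is minus the common value of the two sides.

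The system $\Sigma$ has three parts.

*Modes.* A *mode* is a pair $(r,j)$, where $r$ is a rule and $j$ is either a residue modulo $N+1$ or the symbol $*$. There is one variable for each mode, and these variables sum to one.

The mode gives each layer a *shift*. If $j\ne*$, take any $i\equiv j\pmod{N+1}$. The guard layer of $r$, and the layers occurring in $r$ with subscript $i$, have shift $s(i)$. A layer occurring with subscript $i-1$ has shift $s(i-1)$. All other shifts are zero, as are all shifts when $j=*$. Each binary digit of each shift is a variable, defined as a sum of mode variables.

*Selectors.* For each rule $r$ and each $0\le p<N$ there are two variables, one for each side of the rule. Their sum is at most the sum of the mode variables of $r$.

A selector *calls* row $p$ of the guard layer. It also calls one row of each layer on its side of the rule: row $p$ for subscript $i$, and row $(p-1)\bmod N$ for subscript $i-1$. Each row variable equals the sum of the selectors which call it.

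*Shifters.* In a layer with shift $s$ we enforce

$$C_k=R_{k-s},\qquad C_k'=C_{k-s},\tag{10}$$

where the $C_k'$ are further variables. Variables with indices out of range are zero.

Each of the two translations is carried out one binary digit at a time. The stage for the digit $s_l$ takes an array $u$ to an array $u'$ by the constraints

$$u_k=\alpha_k+\beta_k,\qquad u_k'=\alpha_k+\beta_{k-2^l},\qquad\alpha_k\le1-s_l,\qquad\beta_k\le s_l.$$

Only rows $p<N$ can have $R_p=1$, and $s\le N+1$, so nothing is shifted out of range.

There are eleven layers, and $\Sigma$ has size $O(N\log N)$. Given a large $n$, we can therefore apply Lemma 5 with $N=\Theta(n/\log n)$.

### 5.3. The lower bound

**Theorem 3.** *The Chvátal rank of the subtour elimination polytope on $n$ vertices is $\Omega(n^3/\log^3n)$ and $O(n^3\log n)$.*

*Proof.* The upper bound is Proposition 1. For the lower bound, let $\Phi$ and $\Psi$ be given by Lemma 5 for the construction above.

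*Claim 1.* The tours of $\Phi$ which, in every layer, use only cells $(p,k)$ with $k-p$ equal to the shift of that layer are the vertices of a face $\Phi'$.

Consider a tour in $\Phi$ and a layer with shift $s$, and put $m:=\sum_pR_p$. The tour uses $2m$ cell edges of this layer. By Lemma 5(a) and (10), the sum of $k-p$ over these edges is $2ms$. Hence, summing over the same edges,

$$\sum(k-p)^2\ \ge\ 2ms^2=\sum_kk^2\,(C_k'-2C_k+R_k).$$

Equality holds exactly when $k-p=s$ for all these edges. The two outer expressions are linear in the tour. So we have one inequality valid for $\Phi$ for each layer, and making them all tight gives $\Phi'$.

*Claim 2.* Let $c^*$ give each cell edge the value of its cell, and be zero elsewhere. Then $c^*x=0$ on $\Phi'$.

In a mode $(r,*)$ only null cells are used. In any other mode $(r,j)$, consider a selector equal to one at position $p$. Let $i$ satisfy $i\equiv p\pmod N$ and $i\equiv j\pmod{N+1}$. The rows called by this selector use both edges of cell $i$ in the guard layer, and both edges of each cell on one side of rule $r$ at $i$.

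Since the guard cell exists, the rule applies to $i$, and these values sum to zero. Every cell edge of the tour is accounted for by exactly one selector, which proves the claim.

In a fixed mode, $(z,y)$ is an affine function of the selectors. Suppose that layer $X$ has shift $s$ and that $R_p$ changes from zero to one. The resulting change in $R_p$, in the shifter variables (including their slacks, $C$ and $C'$) and in $y_{p,p+s}$ depends only on $X$, $p$ and $s$. Let $D_X(p,s)$ be the image of this change under the linear part of $\Psi$. Define

$$w(X,i):=D_X(p(i),s(i))-D_X(p(i),0),\qquad w_i:=w(A,i),\qquad w_i':=w(U,i).$$

In such a difference the changes in $R_p$ cancel. What remains solves the homogeneous versions of $\Sigma$ and (9), so $w_0'$ has zero degrees. It involves $O(\log N)$ variables, each occurring a bounded number of times, so $\|w_0'\|_1\le n^2$.

Moreover $c^*w_0'=2$, so by Claim 2 the vector $w_0'$ is not parallel to $\Phi'$. The affine hull of $\Phi'$ is the intersection of the affine hulls of the facets containing it. Hence $w_0'$ is not parallel to some facet $F\supseteq\Phi'$.

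*Claim 3.* Inequality (3) holds with $\Lambda=N/24$, for an average $\bar x$ of $24(N+1)$ tours in $\Phi'$.

Each mode gives a cube in $\Phi'$. In mode $(r,j)$ with $j\neq *$, choose one of the two selectors at position $p(i)$, independently for each $i\equiv j \pmod{N+1}$ to which rule $r$ applies. Call the corresponding steps $d(r,i)$. In mode $(r,*)$, choose one of the two selectors at every position $p$, and call the steps $d^*(r,p)$. All other selectors are zero. We orient each step from the right side of the rule to the left.

In the difference

$$\Delta(r,i):=d(r,i)-d^*(r,p(i))$$

the changes in the selectors cancel. So $\Delta(r,i)$ is the left side minus the right side of rule $r$ at $i$, with each $X_i$ replaced by $w(X,i)$. It follows that

$$\begin{aligned}2w_i-w_{i-1}-b_iw_i'&=\Delta(5+b_i,i)+\Delta(1,i)-\Delta(2,i-1),\\w_i'-w_{i-1}'&=\Delta(4,i)-\Delta(3,i-1).\end{aligned}$$

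Each $\Delta(r,i)$ occurs once in these identities, and each $p$ equals $p(i)$ for $N+1$ indices. The left hand side of (3) is therefore at most

$$\sum_{r,i}|a\,d(r,i)|+(N+1)\sum_{r,p}|a\,d^*(r,p)|.\tag{11}$$

Let $\bar x$ be the average of $12(N+1)$ cube centres, where each mode $(r,*)$ is taken $N+1$ times and every other mode once. By (4), the quantity (11) is at most $24(N+1)\operatorname{gap}(a,\bar x)$. Since $24(N+1)=M/\Lambda$, the claim follows.

By Proposition 2, the facet $F$ has rank at least $N^2(N+1)/96000$, which is $\Omega(n^3/\log^3n)$. □

## 6. Conclusion

Handle-type disjunctions were introduced in [3] as a way of separating $\{0,\frac12\}$-cuts. They turn out to be far more powerful: one of them can do the work of $\Theta(n^2)$ rounds of Chvátal–Gomory cuts. There are also facets whose rank is larger than that of any handle-type facet by a factor of almost $n$.

Two questions remain. The first is to remove the logarithmic gap in Theorem 3, three factors of which come from the size of the shifters. The second is to find, among the handle-type facets which are not $\{0,\frac12\}$-cuts, a family with small coefficients and a fast combinatorial separation algorithm.
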